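\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\T}{\top}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}\\}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{\textbf{Posterior Interval Estimation for Dirichlet Process Mixtures Can Fail with a Moderate Number of Subsets and Recover with More}}
\author{Claude}
\date{Autonomous unpublished manuscript}
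\maketitle

\begin{abstract}
Li, Srivastava and Dunson compute credible intervals by splitting $n$ observations into $K$ subsets, raising each subset likelihood to the power $K$, and averaging posterior quantiles. They asked for a justification in Dirichlet process mixtures. We show that accuracy in these models is not monotone in $K$. Consider the conjugate location-scale mixture of normals in fixed dimension $d$, an infinitely smooth true density with light tails, and $K=n^{\gamma+o(1)}$ with $\gamma<1$. Each subset posterior then has $\min(K^{d/2},n/K)\,n^{o(1)}$ clusters, and every cluster pulls the estimate towards the base measure. For first and second moments and $d\geq3$, the averaged quantiles match the full posterior to $o_p(n^{-1/2})$ if $\gamma<1/d$ or $\gamma>1/2$. For every $\gamma$ strictly in between, coverage tends to zero under explicit conditions on the support of the data. The algorithm recovers because the subset posteriors memorize their data and turn into a Bayesian Bag of Little Bootstraps. For smooth nonlinear functions of these moments, the sharp exponent is $1/d$ instead of the parametric $1/2$, and rescaling one hyperparameter restores $1/2$. In latent class models with many more than $\log n$ binary variables, the algorithm can be inconsistent with nine subsets while the full posterior gives valid intervals.
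\end{abstract}

Key words: Bag of Little Bootstraps; Credible interval; Data cloning; Dirichlet process mixture; Divide and conquer; Number of clusters; Wasserstein barycenter.

\section{Introduction}

We study the posterior interval estimation algorithm of Li, Srivastava and Dunson \citep{LSD} in Dirichlet process mixture models. The algorithm divides $n$ observations into $K$ subsets of size $m$. On each subset it samples from the posterior obtained by raising the likelihood to the power $K$, and it then averages the $K$ quantile functions of a scalar functional. In regular parametric models the result agrees with the full posterior to $o_p(n^{-1/2})$ if the maximum likelihood estimator is unbiased, however fast $K$ grows. The closing section of \citep{LSD} reports good results in simulations with the Dirichlet process mixture of \citep{DX}, and leaves the theory for such models open.

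The powered likelihood is shared by several divide-and-conquer methods \citep{Min,SLD,XL}. Their nonparametric theory has centred on Gaussian process regression and the white noise model \citep{SvZ,Guh}; see also \citep{SHC}. There, as in the theory of averaged estimators \citep{ZDW,RN}, the usual sufficient condition is an upper limit on $K$. For a smooth parametric model the limit is $n^{1/2}$, because a subset estimator has bias of order $1/m$. This suggests that using fewer subsets is always safer. It also suggests that means and second moments should be safe for every $K$, since their empirical versions are unbiased and a normal mixture at a stationary point of its likelihood reproduces them exactly.

Both suggestions are wrong for Dirichlet process mixtures. The power multiplies the reward for fitting noise by $K$ and leaves the prior cost of a new cluster unchanged. For conjugate normal mixtures in dimension $d$ and a smooth true density with light tails, we prove that a subset posterior has about $N=\min(K^{d/2},m)$ clusters. Each cluster brings its own copy of the base measure, so the prior acts like $N$ extra observations. Its effect is of order $N/n$ unless the contributions cancel, and averaging over subsets does not remove it. The effect can exceed the interval length when $N\gg n^{1/2}$, that is, when
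\[
n^{1/d}\ll K\ll n^{1/2}.
\]
For $d\geq3$ we prove that intervals for first and second moments are accurate on both sides of this window, and we give conditions under which they fail throughout it. These statements concern the exponent of $K$ and ignore factors $n^{o(1)}$.

Our results also explain a resemblance noted in \citep{LSD} between the algorithm and the Bag of Little Bootstraps \citep{BLB}. Once $K$ has exponent above $2/(d+2)$, nearly every observation has a cluster to itself. For expectations of smooth functions, the algorithm is then a Bayesian version of that bootstrap \citep{BP}, shifted by an explicit term of order $1/K$. For the categorical model of \citep{DX} with binary variables, we justify the algorithm for marginal probabilities when the number of variables is fixed. When that number grows faster than $\log n$, we show that memorization can begin at a constant $K$.

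\section{Preliminaries}
\subsection{Dirichlet Process Mixtures and Subset Posteriors}

Let $\phi_\vartheta$ be the normal density on $\mathbb R^d$ with parameter $\vartheta=(\mu,\Sigma)$, and let $p_G=\int\phi_\vartheta\ud G(\vartheta)$, with distribution $P_G$. The prior $\Pi$ is the standard conjugate one \citep{Lo,EW}: $G$ is a Dirichlet process with precision $\alpha$ and base measure $H$, and under $H$,
\begin{equation}\label{base}
\Sigma\sim\text{Inverse-Wishart}(\nu,\Psi),\qquad \mu\mid\Sigma\sim\cN(0,\Sigma/\kappa).
\end{equation}
The origin has been placed at the prior mean. We write $Ph=\int h\ud P$.

The data are divided into subsets $X_j=\{X_{1j},\ldots,X_{mj}\}$, $j=1,\ldots,K$, with $n=Km$. The $j$th subset posterior is
\begin{equation}\label{subpost}
\Pi_m(\mathrm dG\mid X_j)\propto\prod_{i=1}^m p_G(X_{ij})^K\,\Pi(\mathrm dG).
\end{equation}
As in data cloning \citep{Lele}, this is the ordinary posterior given a sample $Y_1,\ldots,Y_n$ in which each observation of $X_j$ appears $K$ times. We call the $Y_i$ clones. Each clone has a latent parameter drawn from $G$. Ties among these parameters partition the clones into clusters. We denote the partition by $\cC$ and the number of clusters by $N$.

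\subsection{Averaged Quantiles and Little Bootstraps}

For a scalar functional $\xi$ of $G$, let $\Pi_n$ be its posterior given all the data, with quantiles $q_u$, $0<u<1$. Let $\Pi_{m,j}$ be its distribution under \eqref{subpost}. The algorithm returns the distribution $\overline\Pi_n$ with quantiles
\[
\overline q_u=\frac1K\sum_{j=1}^K\Pi_{m,j}^{-1}(u).
\]
We treat the subset quantiles as exact. On the real line the Wasserstein distance $W_l$ is the $L_l$ distance between quantile functions. As in Lemma 3 of \citep{LSD}, Minkowski's inequality gives, for numbers $a_j$ with average $\overline a$,
\begin{equation}\label{mink}
W_l\{\overline\Pi_n,\cN(\overline a,V/n)\}\leq\frac1K\sum_{j=1}^KW_l\{\Pi_{m,j},\cN(a_j,V/n)\},\qquad l=1,2.
\end{equation}
Quantile functions are monotone. Therefore, if the left side is $o_p(r_n)$ with $r_n\geq n^{-1/2}$ and $V$ is fixed, then each fixed quantile of the two distributions differs by $o_p(r_n)$.

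For $\xi=P_Gh$, the little Bayesian bootstrap on $X_j$ is the distribution of $\sum_iw_ih(X_{ij})$ with Dirichlet$(K,\ldots,K)$ weights \citep{BP}. Averaging its quantiles over $j$ gives a distribution $\overline{\mathcal B}_n$, which involves neither a kernel nor a base measure.

\section{Main Results}

We write $P_0$ for the true distribution, $\PP_n$ for the empirical distribution of all the data, and $V_h=\var_{P_0}(h)$. The following assumptions are in force throughout this section.

\begin{assumption}\label{a1}
The dimension $d$ and the hyperparameters $\alpha>0$, $\kappa>0$, $\nu>d+3$ and $\Psi\succ0$ are fixed.
\end{assumption}
\begin{assumption}\label{a2}
The observations are independent with a bounded, infinitely differentiable density $p_0$, and $E\exp(c|X|^2)<\infty$ for some $c>0$. Every partial derivative of $p_0$ equals $p_0$ times a function with finite moments of all orders under $P_0$.
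\end{assumption}
\begin{assumption}\label{a3}
$K=n^{\gamma+o(1)}$ as $n\to\infty$, where $0\leq\gamma<1$.
\end{assumption}

The condition on $\nu$ gives quadratic functionals a finite prior variance. Assumption \ref{a2} holds for every finite mixture of normals, so the effects below are not caused by misspecification. It also holds for compactly supported densities such as $c\exp\{-1/(1-|x|^2)\}$ on the unit ball and its affine images. Define
\[
\beta=\min(d\gamma/2,\,1-\gamma),\qquad \gamma_*=2/(d+2),
\]
so that $n^{\beta+o(1)}=\min(K^{d/2},m)$ and the two terms cross at $\gamma_*$.

\begin{theorem}\label{t1}
Suppose Assumptions \ref{a1}--\ref{a3} hold. For all $\epsilon,A>0$,
\[
\pr\left(n^{\beta-\epsilon}\leq N\leq n^{\beta+\epsilon}\right)=1-O(n^{-A}),
\]
where the probability is over the data and a draw from one subset posterior.
\end{theorem}

The exponent comes from a balance. A component of width $\sigma$ costs about $\sigma^{-2}$ in log prior density, and gains about $K$ in powered log-likelihood by fitting a local fluctuation. Components therefore shrink to width $K^{-1/2}$, and there is room for $K^{d/2}$ of them.

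This balance does not by itself limit the number of wide components, which are cheap. For that step we show that a Dirichlet process posterior uses few more atoms than are needed to reproduce its own likelihood (Lemma \ref{lcomp}). The lemma is a Bayesian counterpart of the bounds on the support of the nonparametric maximum likelihood estimator in \citep{Lin,PW}. Earlier results on the clusters and components of Dirichlet process mixtures, such as \citep{MH,Asc}, concern the ordinary posterior.

\begin{theorem}\label{t2}
Suppose Assumptions \ref{a1}--\ref{a3} hold. Let $\xi=P_Gh$, where $h$ is a polynomial of degree at most two.\\
(i) If $\beta<1/2$ and $\gamma\neq\gamma_*$, then
\[
W_2(\overline\Pi_n,\Pi_n)=o_p(n^{-1/2}),\qquad W_2\{\Pi_n,\cN(\PP_nh,V_h/n)\}=o_p(n^{-1/2}).
\]
(ii) Let $\beta>1/2$, which means $d\geq3$ and $1/d<\gamma<1/2$. Suppose that, for some $a\neq0$ and $R>0$, either
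\begin{itemize}
\item[(a)] $h(x)=a^\T x$ and $a^\T X\geq R$ almost surely; or
\item[(b)] $h(x)=(a^\T x)^2$, $|a^\T X|\leq R$ almost surely, and $a^\T\Psi a>2\max(\kappa,\nu-d-1)R^2$.
\end{itemize}
Then for every fixed $u\in(0,1)$,
\[
|\overline q_u-q_u|=n^{\beta-1+o_p(1)}.
\]
For fixed $0<u<u'<1$, the probability that $[\overline q_u,\overline q_{u'}]$ contains $P_0h$ tends to zero, while that for $[q_u,q_{u'}]$ tends to $u'-u$.
\end{theorem}

The restriction $\gamma\neq\gamma_*$ in Part (i) matters only when $d=1$. Condition (a) describes a measurement bounded away from the prior mean, and (b) describes a diffuse base measure. Their role is to make all clusters pull in the same direction. For every base measure there are densities satisfying Assumption \ref{a2} and (a), so neither exponent in the window can be improved. With $d=10$, for example, $K=n^{1/4}$ subsets give an error of order $n^{-1/4+o(1)}$, while $K=n^{3/4}$ subsets give a negligible one.

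Above $\gamma_*$ we can identify the error without any condition on the support, and for general smooth $h$. Let
\[
\cL h(x)=\tfrac12\tr\{(\Psi+\kappa xx^\T)\nabla^2h(x)\}-\kappa x^\T\nabla h(x).
\]

\begin{theorem}\label{t3}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\gamma>\gamma_*$.\\
(i) For all but $o_p(m)$ observations in a subset, the $K$ clones of the observation form exactly one cluster, and $N/m\to1$ in probability.\\
(ii) Let $\xi=P_Gh$, where $h$ has bounded continuous derivatives of orders two and three. Then
\begin{align*}
W_2\{\overline\Pi_n,\cN(\PP_nh+K^{-1}P_0\cL h,\;V_h/n)\}&=o_p(n^{-1/2}+K^{-1}),\\
W_2\{\overline{\mathcal B}_n,\cN(\PP_nh,V_h/n)\}&=o_p(n^{-1/2}).
\end{align*}
\end{theorem}

Suppose $d\geq3$, so that $\gamma_*<1/2$, and suppose $V_h>0$ and $P_0\cL h\neq0$. Within the range $\gamma>\gamma_*$, coverage tends to zero if $K=o(n^{1/2})$ and to the nominal level if $K/n^{1/2}\to\infty$. If $K\sim cn^{1/2}$, the interval is displaced by $P_0\cL h/(cV_h^{1/2})$ standard errors. No fixed choice of hyperparameters removes the shift for all $h$. Indeed $\cL x_1^4=6\Psi_{11}x_1^2+2\kappa x_1^4$, so $P_0\cL h>0$ when $h$ is $x_1^4$ smoothly cut off at a large radius.

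Functionals such as variances and correlations are nonlinear in $P_G$. For them the usual bias of order $1/m$ appears just as the shift of order $1/K$ disappears. The next theorem gives the resulting limit on $K$, and a repair.

\begin{theorem}\label{t4}
Suppose Assumptions \ref{a1}--\ref{a3} hold. Let $\xi=\varphi(z_G)$, where $z_G$ is the vector of first and second moments of $P_G$. Suppose that $\varphi(z)$ differs from an affine function by at most $C|z-z_0|^2$, where $z_0$ is the true value. Fix $u\in(0,1)$.\\
(i) If $\gamma<\min(1/d,1/2)$, then $\overline q_u-q_u=o_p(n^{-1/2})$.\\
(ii) Let $d\geq3$ and let $\xi$ be the variance of $a^\T X$. Suppose $E(a^\T X)=0$ and the two inequalities in Theorem \ref{t2}(ii)(b) hold. If $\gamma>1/d$ and $\gamma\neq1/2$, then $n^{1/2}|\overline q_u-q_u|\to\infty$ in probability.\\
(iii) If $\Psi$ is replaced by $K\Psi$ in the subset posteriors, but not in the full posterior, then $\overline q_u-q_u=o_p(n^{-1/2})$ for every $\gamma<1/2$ and every $d$.
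\end{theorem}

The condition on $\varphi$ holds for variances and covariances. It also holds for any bounded function that is twice continuously differentiable near $z_0$, such as a correlation. The repair in Part (iii) raises the cost of a narrow component by the same factor as its reward. We show that it reduces the number of clusters to $n^{o(1)}$.

\section{Multivariate Categorical Data}

We now take the model of \citep{DX} for $d$ binary variables. The kernel is $\phi_\vartheta(x)=\prod_{l=1}^d\vartheta_l^{x_l}(1-\vartheta_l)^{1-x_l}$, the base measure is uniform on $[0,1]^d$, and $\alpha$ is fixed. The observations are independent with distribution $P_0$. Let $\xi$ be the probability that the first variable equals one, with true value $\xi_0$.

\begin{theorem}\label{t5}
Let $m\to\infty$ and fix $u\in(0,1)$.\\
(i) If $d$ and $P_0$ are fixed and $0<\xi_0<1$, then $W_2(\overline\Pi_n,\Pi_n)=o_p(n^{-1/2})$ for every sequence $K$.\\
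(ii) Let $d/\log n\to\infty$ and $d\leq n^{1/2-c}$ for some $c>0$. Let $P_0$ be a mixture of a bounded number of kernels, all with coordinates in $[\eta,1-\eta]$ for a fixed $\eta>0$. Then $\Pi_n$ is within $o_p(n^{-1/2})$ in $W_2$ of the normal distribution with mean the sample proportion and variance $\xi_0(1-\xi_0)/n$. If $K^{-1}\log_2(K+1)<2\eta(1-\eta)$, then
\[
\overline q_u-q_u=\frac{1-2\xi_0}{K+2}+O_p(n^{-1/2}).
\]
If $K/n^{1/2}\to\infty$, then $W_2(\overline\Pi_n,\Pi_n)=o_p(n^{-1/2})$.
\end{theorem}

Part (i) supports the favourable report in \citep{LSD}, at least for marginal probabilities. Part (ii) shows that it does not extend to many variables. With $\eta=1/4$ the condition on $K$ is $K\geq9$. Any fixed number of subsets from nine upwards then gives an inconsistent estimate if $\xi_0$ stays away from $1/2$. A related collapse of the partition was found in \citep{CCD} for ordinary posteriors, with the sample size fixed and the dimension growing. In Theorem \ref{t5} the ordinary posterior behaves well, and the collapse is caused by the power.

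\section{Conclusion}

In a parametric model the prior enters a subset posterior once. In a mixture it enters once for each cluster, and the powered likelihood creates clusters. We have determined how many it creates in conjugate normal mixtures, up to a factor $n^{o(1)}$, and derived the resulting thresholds for intervals based on first and second moments.

Several questions remain. Below $\gamma_*$ we treat only functions of these moments, and for $1/d<\gamma\leq\gamma_*$ our proof of failure needs a condition that excludes cancellation. For nonquadratic $h$, Theorem \ref{t3} compares the algorithm with the bootstrap and makes no claim about the full posterior. We have not treated $\gamma=1/d$ or nonconjugate base measures. Finally, a sampler that forces all clones of an observation to share one label has a different target from \eqref{subpost}, and needs its own analysis.

\newpage
\appendix
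\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent{\bf\LARGE Appendix}
\vspace{.5cm}

Section A proves Theorem \ref{t1}. Section B proves Theorems \ref{t2}--\ref{t4}, starting with Theorem \ref{t3}. Section C proves Theorem \ref{t5}.

We work with one subset, written $X=\{X_1,\ldots,X_m\}$, with empirical distribution $\PP_m$. The full posterior is the case $K=1$. An event holds \emph{with overwhelming probability} if its complement has probability $O(n^{-A})$ for every $A$, under the joint law of the data and the posterior draw. Such a complement is called \emph{negligible}. The constants $c,C>0$ may change from line to line, and $n$ is large. To cover Theorem \ref{t4}(iii), we use the scale matrix $s\Psi$ in \eqref{base}, where $s=1$ or $s=K$. Put
\[
\ell=\log n,\qquad B=\{x:|x|\leq\ell\},\qquad \omega=n^{-d-3},\qquad \omega'=\omega n^{-2d-4}.
\]
By Assumption \ref{a2}, all observations lie in $B$ with overwhelming probability. We work on this event in Sections A and B.

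We use two standard descriptions of the Dirichlet process; see Chapters 4 and 5 of \citep{GV}. Under the prior, $G=\sum_tw_t\delta_{\vartheta_t}$, where the atoms are independent draws from $H$, independent of the weights. With $\overline w_t=\sum_{t'>t}w_{t'}$, the points $-\log\overline w_t$ form a Poisson process of rate $\alpha$.

Under the posterior, a partition with cluster sizes $n_1,\ldots,n_N$ has probability proportional to the product over clusters of $\alpha(n_k-1)!$ times the marginal likelihood of the cluster. Given $X$ and $\cC$,
\begin{equation}\label{rep}
G=\Gamma^{-1}\Big(\Gamma_0G'+\sum_{k=1}^N\Gamma_k\delta_{\vartheta_k}\Big),\qquad\Gamma=\sum_{k=0}^N\Gamma_k.
\end{equation}
Here $\Gamma_0\sim\text{Gamma}(\alpha)$, $\Gamma_k\sim\text{Gamma}(n_k)$, $G'\sim\Pi$, and $\vartheta_k$ follows $H$ updated by the clones in cluster $k$, all independently. The index $t$ refers to the first description and the cluster index $k$ to the second.

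\section{Proof of Theorem \ref{t1}}
\subsection{Technical Lemmas}

Let $L(G)=\prod_ip_G(X_i)^K$, $L_0=\prod_ip_0(X_i)^K$ and $\cZ=\int L\ud\Pi$. Write $\Omega=\Sigma^{-1}$, and let $\phi_\sigma$ be the density of $\cN(0,\sigma^2I)$. Under $H$, the pair $(\mu,\Omega)$ has density
\[
c\,s^{\nu d/2}|\Omega|^{(\nu-d)/2}\exp\{-s\tr(\Psi\Omega)/2-\kappa\mu^\T\Omega\mu/2\}.
\]
Consequently, for $\tau>0$, $z\in B$ and $n^{-1}\leq\sigma\leq1$,
\begin{align}
H(\tr\Omega>\tau)&\leq Ce^{-cs\tau},\label{H1}\\
H\{\phi_\vartheta\geq(1-1/n)\phi_\sigma(\cdot-z)\text{ on }B\}&\geq\exp(-Cs\ell^2\sigma^{-2}),\label{H2}\\
H(\phi_\vartheta\geq n^{-d}\text{ on }B)&\geq n^{-C}.\label{H3}
\end{align}
For \eqref{H2}, take $(\mu,\Omega)$ within $n^{-4}$ of $(z,\sigma^{-2}I)$. For \eqref{H3}, take $|\mu|\leq1$ and $I\preceq n\Omega\preceq2I$.

The density of $(w_1,\ldots,w_J)$ is at least $\alpha^J\overline w_J^{\,\alpha-1}$. Integrating over a box of side $1/(2nJ)$ gives, for every subprobability vector $v$,
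\begin{equation}\label{W}
\Pi\{w_t\geq(1-1/n)v_t\text{ for all }t\leq J\}\geq(nJ)^{-CJ}.
\end{equation}
Define
\[
\Lambda_J(\vartheta_1,\ldots,\vartheta_J)=\max_v\prod_{i=1}^m\Big\{\sum_{t\leq J}v_t\phi_{\vartheta_t}(X_i)+3\omega\Big\}^K,
\]
where the maximum is over subprobability vectors. Given the first $J$ atoms, take a maximizer $v$. Require atom $J+1$ to lie in the set in \eqref{H3}, and apply \eqref{W} to the vector $((1-1/n)v,1/n)$. On this event $p_G\geq(1-1/n)^2(\sum_tv_t\phi_{\vartheta_t}+3\omega)$ on $B$. Hence
\begin{equation}\label{ev}
\cZ\geq(nJ)^{-CJ}\int\Lambda_J\ud H^J.
\end{equation}

The first lemma is a version of the moment matching argument of \citep{GV01}.

\begin{lemma}\label{lrank}
For $1\leq\tau\leq n^2$ there is an integer $D(\tau)\asymp\tau^{d/2}\ell^{2d}$ with the following property. Let $F$ be a subprobability measure carried by a set $S\subset\{\vartheta:\Omega\preceq\tau I\}$. Then some measure $F'$ of the same mass, with at most $D(\tau)$ atoms, all in $S$, satisfies $|p_F-p_{F'}|\leq\omega$ on $B$.
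\end{lemma}

\pf{Lemma \ref{lrank}}
Cover $B$ by $C(\ell\tau^{1/2})^d$ cubes of side $\tau^{-1/2}$. For $\vartheta\in S$ and complex arguments, $|\phi_\vartheta(x+\mathrm iy)|\leq\tau^{d/2}e^{\tau|y|^2/2}$. Apply Cauchy's estimates on the polydisc of radius $\tau^{-1/2}$ around the centre of a cube. The Taylor polynomial of degree $C\ell$ in each variable then approximates $\phi_\vartheta$ within $\omega/2$ on that cube. There are $O(\tau^{d/2}\ell^{2d})$ coefficients in all. By Carath\'eodory's theorem, their integrals under $F$ are matched by a measure on $S$ of the same mass with at most one more atom than there are coefficients.
\done

\begin{lemma}\label{lev}
For every probability measure $Q$ on $B$, possibly depending on the data, and $n^{-1}\leq\sigma\leq1$,
\[
\cZ\geq\exp(-Cs\sigma^{-d-2}\ell^{2d+2})\prod_{i=1}^m(Q*\phi_\sigma)(X_i)^K.
\]
\end{lemma}

\pf{Lemma \ref{lev}}
By Lemma \ref{lrank}, $Q*\phi_\sigma\leq\sum_{t\leq J}v_t\phi_\sigma(\cdot-z_t)+\omega$ on $B$, with $J=D(\sigma^{-2})$ and $z_t\in B$. In \eqref{ev}, restrict each $\vartheta_t$ to the set in \eqref{H2} with $z=z_t$.
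\done

We next truncate $G$. Let $T$ be the first $t$ with $\overline w_t\leq\omega'$. Under the prior, $T-1$ is Poisson with mean $C\ell$. Let $\mathcal R$ be the event that $\tr\Omega_t\leq n^3+t$ for all $t$, and $\overline w_t\leq e^{-t/(2\alpha)}$ for all $t\geq n^3$. Then $\Pi(\mathcal R^c)\leq e^{-cn^3}$. Jensen's inequality and \eqref{H1} give
\[
\int L^2\ud\Pi\leq\int\|\phi_\vartheta\|_\infty^{2n}\ud H\leq e^{Cn\ell}.
\]
Lemma \ref{lev} with $\sigma=1$ and $Q=\delta_0$ gives $\cZ\geq\exp(-Cn\ell^{2d+2})$. By the Cauchy--Schwarz inequality, $\mathcal R^c$ is therefore negligible under the posterior. On $\mathcal R$ we have
\begin{equation}\label{tail}
T\leq n^3,\qquad\sum_{t>T}w_t\|\phi_{\vartheta_t}\|_\infty\leq\omega,\qquad\sum_{t\leq T:\,w_t\leq\omega'}w_t\|\phi_{\vartheta_t}\|_\infty\leq\omega.
\end{equation}

Let $N'$ count the atoms of $G$ with weight above $\omega'$, so that $N'\leq T$. In \eqref{rep}, all $N$ occupied atoms have such a weight with conditional probability at least $1-n(n+\alpha)\omega'\geq1/2$. Also, $G'$ has at most $\ell^2$ such atoms with overwhelming probability. Hence
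\begin{equation}\label{NT}
\pr(N>x)\leq2\pr(T>x)\text{ for all }x,\qquad N'\leq N+\ell^2\text{ with overwhelming probability.}
\end{equation}

\begin{lemma}\label{lcomp}
Let $\mathcal A_J$ be the event that $p_G\leq\sum_{t\in S}v_t\phi_{\vartheta_t}+3\omega$ at $X_1,\ldots,X_m$, for some $S\subset\{1,\ldots,T\}$ with $|S|\leq J$ and some subprobability vector $v$. For $1\leq J\leq n^{d+4}$ and all data in $B$,
\[
\Pi_m(\mathcal A_J,\ T>J\ell^2\mid X)\leq e^{-\ell^2/2}.
\]
\end{lemma}

\pf{Lemma \ref{lcomp}}
For $t>J$, on $\mathcal A_J\cap\{T=t\}$ the likelihood is at most the sum of $\Lambda_J$ over all choices of $J$ among the first $t$ atoms. There are at most $2^t$ choices, and under the prior $T$ is independent of the atoms. The integral of $L$ over this event is thus at most $2^t\Pi(T=t)\int\Lambda_J\ud H^J$. After division by \eqref{ev}, the integral of $\Lambda_J$ cancels. The posterior probability is at most
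\[
n^{CJ}\sum_{t>J\ell^2}2^t\,\Pi(T=t)\leq n^{CJ}e^{-J\ell^2}E_\Pi(2e)^T\leq n^{CJ}e^{-J\ell^2}.
\]
\done

Let $\mathcal F_J$ be the set of probability densities that are, uniformly on $B$, within $3\omega$ of a subprobability mixture of $J$ normals with $\tr\Omega\leq2n^3$. The next bound is of the kind developed in \citep{WS}.

\begin{lemma}\label{llr}
With overwhelming probability, for all $1\leq J\leq n^{d+4}$ and all $p\in\mathcal F_J$,
\[
\sum_{i=1}^m\log\frac{p(X_i)}{p_0(X_i)}\leq3J\ell^2-\frac m4\|p-p_0\|_1^2.
\]
\end{lemma}

\pf{Lemma \ref{llr}}
A normal density with $\tr\Omega\leq2n^3$ is either below $\omega/4$ throughout $B$, or has $\Omega\succeq n^{-C}I$ and $|\mu|\leq n^C$. On the latter parameter set, $(\mu,\Omega)\mapsto\phi_\vartheta$ has Lipschitz constant at most $n^C$ for the supremum norm on $B$. Rounding parameters and weights therefore gives $n^{CJ}$ nonnegative functions $f$, vanishing outside $B$, such that each $p\in\mathcal F_J$ satisfies $p\leq f\leq p+8\omega$ on $B$ for one of them. By Markov's inequality and a union bound, with overwhelming probability,
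\[
\prod_i\{f(X_i)/p_0(X_i)\}^{1/2}\leq e^{J\ell^2}\Big\{\int(fp_0)^{1/2}\Big\}^m
\]
for all $J$ and all these $f$. The claim follows from
\[
\int(fp_0)^{1/2}\leq\int(pp_0)^{1/2}+1/n\leq1-\|p-p_0\|_1^2/8+1/n.
\]
\done

Part (i) of the next lemma uses the corrected convolution of \citep{KRV,STG}. Part (ii) perturbs it to fit the noise.

\begin{lemma}\label{lfit}
Let $\sigma=n^{-\zeta}$ with $\zeta\in(0,1)$ fixed. With overwhelming probability:\\
(i) some probability measure $Q$ on $B$ satisfies $|(Q*\phi_\sigma)(X_i)/p_0(X_i)-1|\leq1/n$ for all $i$;\\
(ii) if $m\sigma^d\to\infty$, some probability measure $Q$ on $B$ satisfies $\sum_i\log\{(Q*\phi_\sigma)(X_i)/p_0(X_i)\}\geq c(\sigma\ell)^{-d}$.
\end{lemma}

\pf{Lemma \ref{lfit}}
(i) Fix an integer $r$, and set $f=\sum_{j<r}(-\sigma^2\Delta/2)^jp_0/j!$, where $\Delta$ is the Laplacian. When $f*\phi_\sigma$ is differentiated in $\sigma^2$, the heat equation makes the sum telescope. This gives $\|f*\phi_\sigma-p_0\|_1\leq\sigma^{2r}\|\Delta^rp_0\|_1$. By Assumption \ref{a2}, $f=p_0(1+\sigma^2f_1)$, where $f_1$ has moments of every order bounded uniformly in $\sigma$. Hence
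\[
\int f^-\leq P_0|\sigma^2f_1|^r\leq C\sigma^{2r},\qquad\int_{B^c}|f|\leq Ce^{-c\ell^2}.
\]
Let $f_\sigma$ be $f^+1_B$ normalized to be a density. Then $\|f_\sigma*\phi_\sigma-p_0\|_1\leq C\sigma^{2r}$. By Markov's inequality, the claim fails for this density with probability at most $Cn^2\sigma^{2r}$. The integer $r$ is arbitrary.

(ii) Choose a fixed closed cube on which $p_0$ is positive. On this cube $f_\sigma\to p_0$ uniformly. It contains $J\asymp(\sigma\ell)^{-d}$ disjoint cubes $I_j$ of side $\sigma\ell$, with centres $x_j$. Let $\psi\neq0$ be a smooth odd function supported in the unit ball. Then $\psi*\phi_1$ is odd and nonzero, with Gaussian decay. Put
\[
\chi_j(x)=1_{I_j}(x)\,\frac{(\psi*\phi_1)\{(x-x_j)/\sigma\}}{p_0(x)},\qquad Z_j=\sum_i\chi_j(X_i).
\]
The functions $\chi_j$ are uniformly bounded, with $P_0\chi_j=0$ and $P_0\chi_j^2\asymp\sigma^d$. Thus $EZ_j^4\leq C(EZ_j^2)^2$, and so $E|Z_j|\geq c(m\sigma^d)^{1/2}$. Changing one observation changes $\sum_j|Z_j|$ by at most $C$. The bounded differences inequality and Chernoff's bound give
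\[
\sum_j|Z_j|\geq cJ(m\sigma^d)^{1/2},\qquad\sum_{i,j}\chi_j(X_i)^2\leq CJm\sigma^d,
\]
except with probability $e^{-cJ^2\sigma^d}+e^{-cJm\sigma^d}$, which is negligible.

Let $y=c_1(m\sigma^d)^{-1/2}$, and let $Q$ have density $f_\sigma+y\sum_j\sgn(Z_j)\psi\{(\cdot-x_j)/\sigma\}$. This is nonnegative because $y\to0$. Outside its own cube, each convolved bump is at most $e^{-c\ell^2}$ in absolute value. Also $\min_ip_0(X_i)\geq\exp(-\ell^{3/2})$ with overwhelming probability. With Part (i), this gives
\[
(Q*\phi_\sigma)(X_i)/p_0(X_i)=1+y\sum_j\sgn(Z_j)\chi_j(X_i)+O(1/n).
\]
Since $\log(1+x)\geq x-x^2$ near zero, the sum of the logarithms is at least $(cc_1-Cc_1^2)J-C$. Take $c_1$ small.
\done

\subsection{Proof of Theorem \ref{t1}}

\noindent Step 1: The upper bound, for $s=1$ or $s=K$. Fix $\epsilon\in(0,1)$, and put $\tau=Kn^\epsilon/s$ and $D=D(\tau)$. Lemmas \ref{lev} and \ref{lfit}(i), with $\zeta$ small, give $\cZ\geq L_0\exp(-sn^{\epsilon/2})$ with overwhelming probability.

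Let $N_\tau$ count the indices $t\leq T$ with $\tr\Omega_t>\tau$. On $\mathcal R\cap\{N_\tau=j\}$, keep these $j$ atoms and apply Lemma \ref{lrank} to the other atoms with $t\leq T$. By \eqref{tail}, $p_G\in\mathcal F_{j+D}$ and $\mathcal A_{j+D}$ holds. By \eqref{H1}, the prior probability of $\mathcal R\cap\{N_\tau=j\}$ is at most $(Cn^3e^{-cKn^\epsilon})^j$. By Lemma \ref{llr}, its posterior probability is at most
\[
\exp\{-cKn^\epsilon j+3K(j+D)\ell^2+sn^{\epsilon/2}\}.
\]
The sum over $j\geq D$ is negligible. Therefore $\mathcal A_{2D}$ holds and $p_G\in\mathcal F_{2D}$, with overwhelming probability. Lemma \ref{lcomp} and \eqref{NT} now bound $N$. Lemma \ref{llr} and the lower bound on $\cZ$ bound $\|p_G-p_0\|_1$, because $KD\geq sn^{\epsilon/2}$. With overwhelming probability,
\begin{equation}\label{up}
N\leq2D\ell^2,\qquad\|p_G-p_0\|_1^2\leq D\ell^3/m,\qquad\text{where } D\asymp(Kn^\epsilon/s)^{d/2}\ell^{2d}.
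\end{equation}
Carath\'eodory's theorem applied to the vectors $\{\phi_{\vartheta_t}(X_i)\}_{i\leq m}$ shows that $\mathcal R\subset\mathcal A_{m+1}$. So we also have, with overwhelming probability,
\begin{equation}\label{upm}
N\leq(m+1)\ell^2.
\end{equation}

\noindent Step 2: The lower bound, for $s=1$. There is nothing to prove if $\beta=0$. Otherwise take $\epsilon<\beta/3$ and define $\sigma$ by $\sigma^{-d}=n^{\beta-\epsilon}$. Then $m\sigma^d\to\infty$ and $\sigma^{-2}\leq Kn^{-\epsilon/d}$. Lemmas \ref{lev} and \ref{lfit}(ii) give
\[
\cZ\geq L_0\exp\{cK(\sigma\ell)^{-d}-C\sigma^{-d-2}\ell^{2d+2}\}\geq L_0\exp(cKn^{\beta-\epsilon}\ell^{-d}).
\]
Let $J=\lfloor n^{\beta-2\epsilon}\rfloor$. By Lemma \ref{llr}, $L\leq L_0e^{3KJ\ell^2}$ on $\{p_G\in\mathcal F_J\}$, so this event is negligible. By \eqref{tail}, it contains $\mathcal R\cap\{N'\leq J\}$. Then \eqref{NT} gives $N\geq J-\ell^2$ with overwhelming probability. Since $\epsilon$ is arbitrary in both steps, the theorem follows.
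\done

\section{Proofs of Theorems \ref{t2}--\ref{t4}}
\subsection{The Functional Given the Partition}

Let $h$ have bounded continuous second and third derivatives, and put $\xi=P_Gh$, $\overline h=\PP_mh$ and $g(\vartheta)=\int h\phi_\vartheta$. The symbols $E_\cC$ and $\var_\cC$ denote conditioning on $X$ and $\cC$. By \eqref{rep},
\[
\Xi:=\Gamma(\xi-\overline h)=U_0+\sum_{k=1}^NU_k,\qquad U_0=\Gamma_0(P_{G'}h-\overline h),\quad U_k=\Gamma_k\{g(\vartheta_k)-\overline h\}.
\]
The summands are conditionally independent, and $E_\cC U_0^2\leq C(s+\ell^2)^2$. The variable $\Gamma$ is Gamma$(n+\alpha)$ and is independent of $\xi$. It follows that
\begin{equation}\label{norm}
E_\cC\xi-\overline h=\frac{E_\cC\Xi}{n+\alpha},\qquad\var_\cC\xi\leq\frac{\var_\cC\Xi}{n^2},\qquad E_\cC\Big(\xi-\overline h-\frac\Xi n\Big)^2\leq\frac{CE_\cC\Xi^2}{n^3}.
\end{equation}
It therefore suffices to study $\Xi$. Since $W_2^2$ is convex under mixing, we may bound it given $\cC$ and then average. For all data $E_\cC\Xi^2\leq n^C(1+\max_i|X_i|^4)$, so negligible events do not affect the expectations below.

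Let $\overline y_k$, $S_k$ and $\overline h_k$ be the mean, the covariance matrix with divisor $n_k$, and the average of $h$ in cluster $k$. Put $\nu'=\nu-d-1$ and
\[
\pi_k=\frac{n_k}{n_k+\kappa},\qquad\rho_k=\pi_k\,\frac{n_k+\kappa+1}{n_k+\nu'},\qquad S_k^*=S_k+\frac{s\Psi+\kappa\pi_k\overline y_k\overline y_k^\T}{n_k}.
\]
By conjugacy,
\begin{equation}\label{niw}
\Sigma_k=S_k^{*1/2}A_kS_k^{*1/2},\qquad\mu_k=\pi_k\overline y_k+(n_k+\kappa)^{-1/2}S_k^{*1/2}A_k^{1/2}z_k,
\end{equation}
where $n_kA_k^{-1}$ is Wishart$(\nu+n_k,I)$ and $z_k$ is an independent standard normal vector. Since $\nu>d+3$, we have $E_\cC\|A_k-I\|^2\leq C/n_k$.

Define the pull of cluster $k$ by $b_k=n_k\{E_\cC g(\vartheta_k)-\overline h_k\}$, and put $b=\sum_kb_k$. Then $E_\cC\sum_{k\geq1}U_k=b$. A new draw $Y'$ from cluster $k$ has mean $\pi_k\overline y_k$ and covariance $\rho_kS_k^*$. Taylor expansion at $\overline y_k$ gives
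\begin{equation}\label{pull}
b_k=-\kappa\pi_k\overline y_k^\T\nabla h(\overline y_k)+\frac{n_k}2\tr\left[\nabla^2h(\overline y_k)\{(1-\pi_k)^2\overline y_k\overline y_k^\T+\rho_kS_k^*-S_k\}\right]+b_k'.
\end{equation}
Here $|b_k'|\leq Cn_kE_\cC|Y'-\overline y_k|^3+C\sum_{i\in k}|Y_i-\overline y_k|^3$, with the sum over the clones in the cluster. If $h$ has degree at most two, then $b_k'=0$, and since $\rho_k=1+O(1/n_k)$,
\begin{equation}\label{pullbd}
|b|\leq CN(s+\ell^2).
\end{equation}

\begin{lemma}\label{lclt}
Let $h$ be a polynomial of degree at most two.\\
(i) If $s=1$, then $\var_\cC\Xi\leq Cn\ell^4$.\\
(ii) Suppose that, for some $c>0$, $Ns\leq n^{1/2-c}$ and $\|p_G-p_0\|_1\leq n^{-c}$ with overwhelming probability. Then $nEW_2^2\{\Pi_{m,1},\cN(\overline h,V_h/n)\}\to0$.
\end{lemma}

\pf{Lemma \ref{lclt}}
Let $\vartheta_k^*=(\pi_k\overline y_k,S_k^*)$ and $e_k=1+|\overline h|+|\overline y_k|^2+\tr S_k^*$. For quadratic $h$ we have $g(\vartheta)=h(\mu)+\tr(\nabla^2h\,\Sigma)/2$. Substitute \eqref{niw}. Up to a constant, and a remainder of conditional $L_2$ norm at most $Ce_k$, the variable $U_k$ equals
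\[
(\Gamma_k-n_k)\{g(\vartheta_k^*)-\overline h\}+n_k\nabla h(\pi_k\overline y_k)^\T(\mu_k-\pi_k\overline y_k)+\frac{n_k}2\tr\{\nabla^2h\,(\Sigma_k-S_k^*)\}.
\]
This is $n_k^{1/2}$ times a linear form, of norm at most $Ce_k$, in the vector
\[
\big(n_k^{-1/2}(\Gamma_k-n_k),\ \pi_k^{1/2}A_k^{1/2}z_k,\ n_k^{1/2}(A_k-I)\big).
\]
The vector has bounded second moments, so $\var_\cC U_k\leq Cn_ke_k^2$. This proves (i).

The law of the vector depends only on $n_k$. As $n_k\to\infty$ it converges weakly and in second moment, and hence in $W_2$, to a Gaussian law with independent blocks. The first two blocks are standard normal. The last is a symmetric matrix $Z$ with $\var\tr(MZ)=2\tr M^2$ for symmetric $M$. Under this limit, the variance of the linear form is exactly $\int(h-\overline h)^2\phi_{\vartheta_k^*}$.

Put $p^*=\sum_k(n_k/n)\phi_{\vartheta_k^*}$ and $V^*=\int(h-\overline h)^2p^*$. Couple the centred summands to normal variables independently. There is a bounded deterministic sequence $\eta_j\downarrow0$ such that, given $X$ and $\cC$,
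\[
W_2^2\{\text{law of }\Xi,\ \cN(0,nV^*)\}\leq C\sum_k\eta_{n_k}n_ke_k^2+Cb^2+C(s+\ell^2)^2.
\]
For every fixed $j$, separating the clusters with $n_k\leq j$ bounds the sum by
\[
C\eta_jn(1+\PP_m|x|^4)+CjN\ell^4+CNs^2.
\]
With \eqref{pullbd}, the expected squared distance is $o(n)$.

It remains to show that $E|V^*-V_h|\to0$. By \eqref{niw} and affine invariance, $E_\cC\|\phi_{\vartheta_k}-\phi_{\vartheta_k^*}\|_1\leq Cn_k^{-1/2}$. Also $E_\cC|\Gamma_k/\Gamma-n_k/n|\leq Cn_k^{1/2}/n$. Hence $E_\cC\|p_G-p^*\|_1\leq C(N/n)^{1/2}$, and $E\|p^*-p_0\|_1\leq n^{-c}$ for some $c>0$.

Clusters with $n_k<s$ have total mass at most $Ns/n$ in $p^*$, and contribute at most $CN(s\ell^4+s^2)/n$ to $V^*$. The remaining part $\tilde p$ of $p^*$ satisfies $\int|x|^8\tilde p\leq C\ell^8$. By the Cauchy--Schwarz inequality,
\[
\Big|\int(h-\overline h)^2(\tilde p-p_0)\Big|\leq C\ell^4\|\tilde p-p_0\|_1^{1/2},
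\]
whose expectation tends to zero. Finally, $P_0(h-\overline h)^2\to V_h$ in $L_1$.
\done

We need two further facts, which hold for any kernel. Let $M_j(x)=\int\phi_\vartheta(x)^j\ud H$.

\begin{lemma}\label{lins}
For each observation $X_i$:\\
(i) $E\{p_G(X_i)^{-K}\mid X\}\leq(Cm)^{K+1}/M_K(X_i)$.\\
(ii) The posterior probability that the clones of $X_i$ are a union of exactly $j\geq2$ clusters, each of size at least $k_0$, is at most
\[
n^{Cj}\max\frac{M_{k_1}(X_i)\cdots M_{k_j}(X_i)}{M_K(X_i)},
\]
where the maximum is over $k_1,\ldots,k_j\geq k_0$ with sum $K$.
\end{lemma}

\pf{Lemma \ref{lins}}
(i) If $G\sim\Pi$, $w\sim\text{Beta}(1,\alpha)$ and $\vartheta\sim H$ are independent, then $(1-w)G+w\delta_\vartheta\sim\Pi$. Therefore
\[
1=\int E_{w,\vartheta}\frac{L\{(1-w)G+w\delta_\vartheta\}}{L(G)}\,\Pi_m(\mathrm dG\mid X)\geq E\{w^K(1-w)^n\}\,M_K(X_i)\,E\{p_G(X_i)^{-K}\mid X\}.
\]
Restricting $w$ to $[1/(4m),1/(2m)]$ shows that the first factor is at least $(Cm)^{-K-1}$.

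(ii) Compare each such partition with the one that merges the $j$ clusters and leaves the others unchanged. The total odds of the split partitions against the merged one are
\[
\frac{\alpha^{j-1}K}{j!}\sum_{k_1+\cdots+k_j=K}\frac{M_{k_1}(X_i)\cdots M_{k_j}(X_i)}{k_1\cdots k_j\,M_K(X_i)},
\]
with the sum over admissible sizes. It has at most $K^j$ terms.
\done

\subsection{Proof of Theorem \ref{t3}}

Here $s=1$. Put $\lambda=K^{d/2}/m=n^{\lambda_0+o(1)}$, where $\lambda_0>0$ because $\gamma>\gamma_*$. Fix $0<\epsilon<\min\{\gamma/20,\lambda_0/(3d+8)\}$, and put $r=K^{-1/2}n^{3\epsilon}$.

\medskip\noindent Step 1: The density is large at every observation. With $\Gamma_d$ the multivariate gamma function, the marginal likelihood of $j$ copies of $x$ is
\[
M_j(x)=\pi^{-jd/2}\Big(\frac\kappa{\kappa+j}\Big)^{d/2}\frac{\Gamma_d\{(\nu+j)/2\}}{\Gamma_d(\nu/2)}\,|\Psi|^{\nu/2}\Big|\Psi+\frac{\kappa j}{\kappa+j}xx^\T\Big|^{-(\nu+j)/2}.
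\]
Replacing $\kappa j/(\kappa+j)$ by $\kappa$ changes the last determinant by a factor between $1$ and $1+\kappa/j$. Stirling's formula then gives, uniformly over $x\in B$ and $1\leq j\leq n$,
\begin{equation}\label{Mj}
M_j(x)=n^{O(1)}j^{jd/2}a(x)^j,\qquad a(x)=(2\pi e)^{-d/2}|\Psi+\kappa xx^\T|^{-1/2}\geq c/\ell.
\end{equation}
Lemma \ref{lins}(i) and Markov's inequality show that, except with probability $n^Ce^{-K}$,
\begin{equation}\label{peak}
\min_ip_G(X_i)\geq c\lambda/\ell.
\end{equation}

\noindent Step 2: Diffuse components are rarely used. Call $\vartheta$ diffuse if $\PP_m\phi_\vartheta\leq\lambda n^{-\epsilon}$, and let $\mathcal D$ be the set of such parameters. Let $n_{\mathcal D}$ count the clones whose latent parameter lies in $\mathcal D$. Given $G$, the latent parameter of a clone of $X_i$ has law $\phi_\vartheta(X_i)G(\mathrm d\vartheta)/p_G(X_i)$. On the event \eqref{peak}, therefore,
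\[
E(n_{\mathcal D}\mid G,X)\leq C\ell n^{1-\epsilon}G(\mathcal D).
\]
Given the data and the latent parameters, $G(\mathcal D)$ has mean at most $(\alpha+n_{\mathcal D})/n$. Combining the two bounds gives $En_{\mathcal D}\leq C\ell n^{-\epsilon}(\alpha+En_{\mathcal D})+O(n^{-1})$. Hence
\begin{equation}\label{nD}
En_{\mathcal D}\leq n^{-\epsilon/2}.
\end{equation}

\noindent Step 3: All other clusters are small. The statements in this step hold with overwhelming probability. We use the relative deviation inequality for a class of sets with Vapnik--Chervonenkis dimension $V$: with probability at least $1-e^{-x}$, every set $A$ in the class satisfies $\PP_m(A)\leq2P_0(A)+C(V\log m+x)/m$; see Section 5.1 of \citep{BBL}. Since $p_0$ is bounded, every ellipsoid $A$ contains at most $Cm\operatorname{vol}(A)+\ell^2$ observations. Integrating over level sets gives
\[
\PP_m\phi_\vartheta\leq C+\ell^2\|\phi_\vartheta\|_\infty/m\qquad\text{for all }\vartheta.
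\]
Thus $\vartheta\notin\mathcal D$ implies $|\Sigma|^{1/2}\leq CK^{-d/2}n^\epsilon\ell^2$.

By Wishart tail bounds, $A_k\succeq\ell^{-2}I$ for all clusters, and $A_k\preceq2I$ for all clusters with $n_k\geq\ell^3$. Consider a cluster with $\vartheta_k\notin\mathcal D$. By \eqref{niw}, $|S_k^*|^{1/2}\leq K^{-d/2}n^{2\epsilon}$. At least half of its clones lie in the ellipsoid $\{y:(y-\overline y_k)^\T S_k^{*-1}(y-\overline y_k)\leq2d\}$. This ellipsoid contains at most $2\ell^2$ observations, so $n_k\leq4K\ell^2$.

Now $S_k^*\succeq\Psi/n_k$ bounds every eigenvalue of $S_k^*$ below by $c/(K\ell^2)$. The determinant bound then controls the largest eigenvalue, and $S_k^*\succeq\Psi/n_k$ turns that into a lower bound on $n_k$. We obtain
\begin{equation}\label{small}
\|S_k^*\|\leq K^{-1}n^{5\epsilon},\qquad k_0:=cKn^{-5\epsilon}\leq n_k\leq4K\ell^2.
\end{equation}
In particular $n^{-2}I\preceq\Sigma_k\preceq2K^{-1}n^{5\epsilon}I$. A normal density with such a covariance is at most $n^d\exp(-n^\epsilon/4)$ at distances above $r$ from its mean. By \eqref{peak} and the allocation law in Step 2, no clone is allocated to such a component at such a distance. So every cluster with $\vartheta_k\notin\mathcal D$ has diameter at most $2r$.

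\medskip\noindent Step 4: The partition. Call an observation isolated if no other lies within distance $2r$. The expected fraction of observations that are not isolated is at most $Cmr^d=Cn^{3d\epsilon}/\lambda$. By \eqref{Mj}, the ratio in Lemma \ref{lins}(ii) is at most
\[
n^{Cj}\prod_{l\leq j}(k_l/K)^{k_ld/2}\leq n^{Cj}2^{-(j-1)k_0/2}.
\]
The event that the clones of some observation are a union of two or more clusters of size at least $k_0$ is therefore negligible.

Let $\mathcal G$ be the event that $n_{\mathcal D}=0$, that at most $mn^{-6\epsilon}$ observations are not isolated, and that none of the negligible events above occurs. By \eqref{nD} and Markov's inequality, $\pr(\mathcal G^c)\leq Cn^{-\epsilon/2}$. On $\mathcal G$, the clones of each isolated observation form exactly one cluster. By \eqref{small}, there are at most $Cmn^{-\epsilon}$ other clusters. This proves Part (i).

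\medskip\noindent Step 5: The total pull. For a cluster with $\vartheta_k\notin\mathcal D$, Step 3 gives $|b_k'|\leq Cn_kr^3\leq n^{-c}$. Then \eqref{pull} and \eqref{small} give
\[
b_k=\cL h(\overline y_k)+O(n^{-c}).
\]
Also $|\cL h|\leq C\ell^2$ on $B$, and $|b_k|\leq Cn_k\ell^2$ for every cluster. Hence $b=\sum_i\cL h(X_i)+O(mn^{-c})$ on $\mathcal G$. Off $\mathcal G$, \eqref{upm} gives $|b|\leq C\ell^4m+C\ell^2n_{\mathcal D}$, apart from a negligible event. Using $n_{\mathcal D}^2\leq n\,n_{\mathcal D}$ and \eqref{nD},
\begin{equation}\label{btot}
E(b-mP_0\cL h)^2=o(m^2+n).
\end{equation}

\noindent Step 6: The fluctuations. Write $\Gamma_k=\sum_{i\in k}\mathcal E_i$, with independent standard exponential variables $\mathcal E_1,\ldots,\mathcal E_n$. Then
\[
\Xi=\Xi_0+U_0+\sum_k\Delta_k,\qquad\Xi_0=\sum_{i=1}^n\mathcal E_i\{h(Y_i)-\overline h\},\qquad\Delta_k=\sum_{i\in k}\mathcal E_i\{g(\vartheta_k)-h(Y_i)\}.
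\]
The $\Delta_k$ are conditionally independent, with $E_\cC\Delta_k=b_k$. Since $\nabla^2h$ is bounded, $g$ is Lipschitz in $\Sigma$ and has a bounded Hessian in $\mu$. Thus \eqref{niw} gives $\var_\cC g(\vartheta_k)\leq C\ell^2\|S_k^*\|/n_k$, and
\[
\var_\cC\Delta_k=(n_k^2+n_k)\var_\cC g(\vartheta_k)+\frac{b_k^2}{n_k}+\sum_{i\in k}\{h(Y_i)-\overline h_k\}^2\leq C\ell^2n_k\|S_k^*\|+\frac{b_k^2}{n_k}.
\]
With overwhelming probability, the sum over $k$ is at most $n^{1-c}+C\ell^4n_{\mathcal D}$. Together with \eqref{btot}, this yields
\[
E(\Xi-\Xi_0-mP_0\cL h)^2=o(m^2+n).
\]
Grouping the clones by observation writes $\Xi_0$ as a combination of $m$ independent Gamma$(K)$ variables, with coefficients $h(X_i)-\overline h$. Each centred gamma variable is within $o(K^{1/2})$ of $\cN(0,K)$ in $W_2$, and $\PP_m(h-\overline h)^2\to V_h$ in $L_1$. So the conditional law of $\Xi_0$ has expected squared distance $o(n)$ from $\cN(0,nV_h)$. By \eqref{norm},
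\begin{equation}\label{mem}
EW_2^2\{\Pi_{m,1},\cN(\overline h+K^{-1}P_0\cL h,V_h/n)\}=o(n^{-1}+K^{-2}).
\end{equation}
The little Bayesian bootstrap is the law of $\overline h+\Xi_0/\sum_i\mathcal E_i$. By the argument for \eqref{norm}, its expected squared distance from $\cN(\overline h,V_h/n)$ is $o(n^{-1})$. The subset values of $\overline h$ average to $\PP_nh$, so \eqref{mink} proves Part (ii).
\done

\subsection{Proof of Theorem \ref{t2}}

\pf{Theorem \ref{t2}(i)}
If $\gamma<\gamma_*$, then $\beta=d\gamma/2$ is smaller than both $1/2$ and $1-\gamma$. By \eqref{up} with $\epsilon$ small, Lemma \ref{lclt}(ii) applies. This case includes the full posterior. If $\gamma>\gamma_*$, then $\beta<1/2$ means $\gamma>1/2$. Hence $K^{-1}=o(n^{-1/2})$, and \eqref{mem} gives the same conclusion as that lemma. In both cases, apply \eqref{mink} and the triangle inequality.
\done

\pf{Theorem \ref{t2}(ii)}
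Under (a), \eqref{pull} gives $b_k=-\kappa\pi_ka^\T\overline y_k\leq-\kappa R/(1+\kappa)$. Under (b), dropping nonnegative terms from \eqref{pull} gives
\[
\frac{b_k}{\rho_k}\geq a^\T\Psi a-\frac{2\kappa\pi_k}{\rho_k}(a^\T\overline y_k)^2-n_k(\rho_k^{-1}-1)\,a^\T S_ka.
\]
Direct calculation shows that $\kappa\pi_k/\rho_k\leq\max(\kappa,\nu')$, $n_k(\rho_k^{-1}-1)\leq\nu'$ and $\rho_k\geq c$. Also $(a^\T\overline y_k)^2+a^\T S_ka\leq R^2$. Hence $b_k\geq c>0$.

In both cases $b$ has a fixed sign, and $cN\leq|b|\leq CN\ell^2$. By \eqref{norm} and Lemma \ref{lclt}(i), $E_\cC\xi-\overline h=\{b+O(\ell^2)\}/(n+\alpha)$ and $\var_\cC\xi\leq C\ell^4/n$. Fix $0<\epsilon<\beta-1/2$, and apply Theorem \ref{t1} and Chebyshev's inequality. With overwhelming probability over the data, the subset posterior gives mass at least $1-n^{-c}$ to
\begin{equation}\label{loc}
n^{\beta-1-\epsilon}\leq\pm(\xi-\overline h)\leq n^{\beta-1+\epsilon},
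\end{equation}
where the sign is minus under (a) and plus under (b). By a union bound this holds for all $K$ subsets together. Each subset quantile then satisfies \eqref{loc}, and so does the average $\overline q_u$, with $\PP_nh$ in place of $\overline h$. Part (i) with $K=1$ gives $q_u=\PP_nh+(V_h/n)^{1/2}\Phi^{-1}(u)+o_p(n^{-1/2})$, where $\Phi$ is the standard normal distribution function. The remaining claims follow from the central limit theorem for $\PP_nh$.
\done

\subsection{Proof of Theorem \ref{t4}}

The affine function in the statement equals $P_Gh$ for a polynomial $h$ of degree at most two.

In Part (i) we have $\gamma<\gamma_*$ and $\beta<1/2$, so Lemma \ref{lclt}(ii) applies as before. In Part (iii) we have $s=K$. Then \eqref{up} gives $Ns\leq n^{\gamma+\epsilon}$ and $\|p_G-p_0\|_1^2\leq n^\epsilon/m$ with overwhelming probability, for every $\epsilon>0$. The lemma applies again because $\gamma<1/2$.

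In both cases, applying the lemma to each coordinate of $z_G$ gives $E|z_G-z_0|^2=O(1/m)=o(n^{-1/2})$. The subset posteriors of $\xi$ and $P_Gh$ are therefore within $o(n^{-1/2})$ in expected $W_1$ distance. The same holds for the full posterior. Lemma \ref{lclt}(ii) and \eqref{mink} with $l=1$ prove (i) and (iii).

In Part (ii), $\xi=P_Gh-(P_Gh_1)^2$, where $h_1(x)=a^\T x$ and $h=h_1^2$. First let $1/d<\gamma<1/2$. Hoeffding's inequality gives $|\PP_mh_1|\leq\ell m^{-1/2}$ with overwhelming probability. The upper bound on $|\xi-\overline h|$ in the proof of \eqref{loc} uses no sign condition, so it also applies to $h_1$. For small $\epsilon$, with posterior probability at least $1-n^{-c}$ in every subset,
\[
(P_Gh_1)^2\leq2\ell^2/m+2n^{2\beta-2+2\epsilon}=o(n^{\beta-1-\epsilon}).
\]
Thus \eqref{loc} gives $\overline q_u-\PP_nh\geq n^{\beta-1-\epsilon}/2$ with probability tending to one, whereas $q_u-\PP_nh=O_p(n^{-1/2})$.

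Now let $\gamma>1/2$. By \eqref{mem} for $h_1$ and the Cauchy--Schwarz inequality,
\[
E|(P_Gh_1)^2-(\PP_mh_1)^2|=O\{(mn)^{-1/2}\}.
\]
Let $\overline X_j$ be the mean of subset $j$. Then \eqref{mem} for $h$ and \eqref{mink} give
\[
\overline q_u-q_u=-\frac1K\sum_{j=1}^K(a^\T\overline X_j)^2+o_p(n^{-1/2})=-\frac{V_{h_1}+o_p(1)}m.
\]
Since $n^{1/2}/m\to\infty$, this completes the proof.
\done

\section{Proof of Theorem \ref{t5}}

Here $h(x)=x_1$, and we take $\omega=\omega'=n^{-4}$. The relations \eqref{rep}, \eqref{W}, \eqref{NT}, \eqref{norm} and Lemma \ref{lins} do not depend on the kernel.

\medskip\noindent Step 1: A sufficient condition for accuracy. Use the exponential variables of Section B, and put $\vartheta_k^0=\sum_{i\in k}\mathcal E_ih(Y_i)/\Gamma_k$. This is a possibly degenerate Beta$\{n_k\overline h_k,n_k(1-\overline h_k)\}$ variable, independent of $\Gamma_k$. Take independent $v_k\sim\text{Beta}(2,n_k)$ and $u_k$ uniform on $[0,1]$. Then $(1-v_k)\vartheta_k^0+v_ku_k$ has the posterior law of the first coordinate of $\vartheta_k$. In this coupling $|\Xi-\Xi_0|\leq\Gamma_0+\sum_k\Gamma_kv_k$, so
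\[
E_\cC(\Xi-\Xi_0)^2\leq CN^2.
\]
The variable $\Xi_0$ is a linear combination of two gamma variables with shapes $n\overline h$ and $n(1-\overline h)$. Since $m\to\infty$, its conditional law has expected squared distance $o(n)$ from $\cN\{0,n\xi_0(1-\xi_0)\}$. Hence
\begin{equation}\label{suff}
EN^2=o(n)\quad\text{implies}\quad nEW_2^2\left[\Pi_{m,1},\cN\{\overline h,\xi_0(1-\xi_0)/n\}\right]\to0.
\end{equation}

\noindent Step 2: Part (i). Parameters in $[1/4,3/4]^d$ can replace the set in \eqref{H3}, so \eqref{ev} and Lemma \ref{lcomp} remain valid. The kernel is bounded by one, and the sample space has $2^d$ points. By Carath\'eodory's theorem, $\mathcal A_J$ always holds with $J=2^d+1$. Thus $N\leq C\ell^2$ with overwhelming probability, for every $K$ including $K=1$. Apply \eqref{suff} and \eqref{mink}.

\medskip\noindent Step 3: The full posterior in Part (ii). Take $K=1$. Require the first atoms to be within $\eta/(nd)$ of the true ones in every coordinate, and use \eqref{W}. Then $p_G\geq(1-1/n)^2p_0$, so $\cZ\geq n^{-Cd}L_0$. Since $E\{L(G)/L_0\}=1$ for every $G$,
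\[
\pr(T>d\ell^2)\leq n^{Cd}\,\Pi(T>d\ell^2),
\]
which is negligible. By \eqref{NT}, $EN^2=o(n)$, and \eqref{suff} gives the claim about $\Pi_n$.

\medskip\noindent Step 4: The subset posteriors in Part (ii). Now $M_j(x)=(j+1)^{-d}$. Fix a small $\epsilon>0$, and note that $e^{-\epsilon d}=O(n^{-A})$ for every $A$. By Lemma \ref{lins}(i), with overwhelming probability,
\[
p_G(X_i)\geq(K+1)^{-d/K}e^{-\epsilon d}\qquad\text{for all }i.
\]
Given $G$, a clone of $X_i$ is allocated to a parameter with $\phi_\vartheta(X_i)\leq e^{-\epsilon d}p_G(X_i)$ with probability at most $e^{-\epsilon d}$. So, with overwhelming probability, every clone has kernel value at least $(K+1)^{-d/K}e^{-2\epsilon d}$ at its own latent parameter.

By Hoeffding's inequality given the true classes, any two observations differ in at least $\{2\eta(1-\eta)-\epsilon\}d$ coordinates, again with overwhelming probability. Each such coordinate contributes a factor at most $1/4$ to $\phi_\vartheta(X_i)\phi_\vartheta(X_{i'})$. Clones of two different observations can therefore share a cluster only if
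\[
K^{-1}\log(K+1)+2\epsilon\geq\{2\eta(1-\eta)-\epsilon\}\log2.
\]
The function $K^{-1}\log(K+1)$ is decreasing, so one small $\epsilon$ excludes this for all admissible $K$.

Since $(k_1+1)(k_2+1)\geq\frac43(k_1+k_2+1)$ for positive integers, the ratio in Lemma \ref{lins}(ii) with $k_0=1$ is at most $(3/4)^{d(j-1)}$. Splitting is therefore negligible as well. With overwhelming probability, the clusters are exactly the $m$ groups of clones.

For this partition, the first coordinate of the parameter of cluster $i$ has mean $\{Kh(X_i)+1\}/(K+2)$. Hence
\[
b=\frac{n(1-2\overline h)}{K+2},\qquad\var_\cC\Xi\leq Cn.
\]
By \eqref{norm}, Chebyshev's inequality and a union bound, all subset quantiles equal
\[
\overline h+\frac{1-2\overline h}{K+2}+O(n^{-1/2})
\]
simultaneously, with probability tending to one. Averaging over subsets and using Step 3 gives the formula for $\overline q_u-q_u$. Finally, if $K/n^{1/2}\to\infty$, then $N=m=o(n^{1/2})$ with overwhelming probability, and \eqref{suff} and \eqref{mink} give the last claim.
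\done

\end{document}
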